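# Singular Values Certify Orthogonal Tensor Decomposition, with a Stability Theorem for Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a tensor has an orthogonal decomposition, all its matrix flattenings have the same singular values. We prove a stable converse for complex tensors of order $d\ge4$. If the entropies of the squared singular values of $3d-3$ flattenings of a unit tensor agree within $\Delta$, then the tensor is within $O(\sqrt{d\Delta})$ of an orthogonally decomposable one. The constant is absolute, and nothing is assumed about dimensions, ranks or spectral gaps. The bound is optimal up to the constant. We derive it from a stability theorem for quantum Markov chains: a tripartite state whose three conditional mutual informations are at most $\delta$ is within $O(\sqrt\delta)$ of a mixture of product states with locally orthogonal supports.

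## 1. Introduction

Orthogonal decompositions are the closest analogue, for tensors, of the singular value decomposition. They underlie moment methods for latent variable models [2], and in quantum information they describe the generalized GHZ states [20]. Király [13] showed that such a decomposition induces a singular value decomposition of every flattening, and used this to compute it. He also observed that having one is a strong restriction on a tensor. This raises the question whether the same singular value decompositions can verify that the restriction holds, at least approximately.

The exact case is well understood. Orthogonally decomposable tensors are cut out by equations of low degree [4], and are characterized by separability of their marginals [20]. For order at least four, equal singular values force equality in strong subadditivity of entropy, and exact decomposability can then be deduced from the structure of quantum Markov chains [9, 10]. For noisy tensors there are strong perturbation bounds [3, 19], but these presuppose a nearby decomposable tensor.

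The exact argument does not simply carry over, because approximate quantum Markov chains need not be close to exact ones [6, 11]. Small conditional mutual information does give a recovery channel [7, 12], but a recovery channel does not exhibit a latent variable. For classical variables, common information can be extracted asymptotically when all three conditional mutual informations are small [16]. For quantum states, simultaneous Markov conditions have been characterized in the exact case [9].

In this paper, we show that the three Markov conditions on three parties are jointly stable, with an optimal exponent and no dependence on dimension (Theorem 1). We deduce that the singular values of a tensor of order at least four bound its distance from the orthogonally decomposable tensors (Theorem 2). To our knowledge, neither statement was known with any dimension-independent modulus. If entropies are replaced by Euclidean distances between lists of singular values, a factor logarithmic in the dimension appears, and we show that it is necessary.

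One step of the proof selects smallest sets with small boundary and then improves them. This strategy is due to Kun [14]. Alekseev, Liu and Thom [1] developed it for matrix algebras with a trace, assuming a spectral gap. Here the state is arbitrary and no gap is assumed. We use instead a union bound for three observers, an error correction step, and Hermitian coordinates for the latent variable. A final contraction argument gives the optimal exponent.

## 2. Theoretical Background

All Hilbert spaces are complex and finite-dimensional. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

### 2.1. Tensors and Flattenings

**Definition 2.1.** A tensor in $\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_d}$ is *orthogonally decomposable* if it equals $\sum_k w_k\,v_k^{(1)}\otimes\dots\otimes v_k^{(d)}$, where $(v_k^{(j)})_k$ is orthonormal for each $j$. We write $\operatorname{dist}(T)$ for the distance from $T$ to the set of these tensors.

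**Definition 2.2.** Let $\|T\|=1$ and $S\subset\{1,\dots,d\}$. The *flattening* $T_S$ is the matrix whose rows are indexed by the modes in $S$ and whose columns are indexed by the other modes. Let $s(S)$ be its decreasing list of singular values, padded with zeros, and put
$$H(S)=-\sum_i s_i(S)^2\log s_i(S)^2 .$$

Thus $H(S)$ is the von Neumann entropy of the marginal $T_ST_S^*$ of the pure state $T$.

### 2.2. States

A *state* is a positive semidefinite operator of trace one. Subscripts denote marginals, and identity factors are omitted. We write $\rho(M)=\operatorname{tr}(\rho M)$. The *conditional mutual information* is
$$I(A:C|B)=H(AB)+H(BC)-H(B)-H(ABC).$$
It is nonnegative by strong subadditivity [15]. An equivalent inequality is weak monotonicity, $H(AB)+H(BC)\ge H(A)+H(C)$.

For positive operators $\rho,\sigma$ of any trace, the *Bures distance* $\beta(\rho,\sigma)$ is the least distance between their purifications. By Uhlmann's theorem,
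$$\beta^2(\rho,\sigma)=\operatorname{tr}\rho+\operatorname{tr}\sigma-2\operatorname{tr}|\sqrt\rho\sqrt\sigma|.$$
We use the following standard facts (see [21]).

- **(B1)** $\beta$ is a metric, and trace non-increasing completely positive maps do not increase it. Also $\beta(MM^*,NN^*)\le\|M-N\|$.
- **(B2)** $\beta^2$ is additive on direct sums, and hence subadditive on sums.
- **(B3)** $|\sqrt{\rho(M)}-\sqrt{\sigma(M)}|\le\beta(\rho,\sigma)$ for $0\le M\le1$.

### 2.3. Measurements and Agreement

A *measurement* is a finite family of positive operators with sum $1$. It is *projective* if these are projections. Measurements on different parties have a joint outcome distribution, and we write $\Pr[a\ne b]$ for the probability of different outcomes. For an unnormalized operator $\sigma$, this distribution has total mass $\operatorname{tr}\sigma$.

**Definition 2.3.** A *labelling* consists of measurements $(a_k),(b_k),(c_k)$ on parties $A,B,C$, with a common set of labels. Its *disagreement* $\partial$ is the probability that the three outcomes are not all equal. An *event* is a triple of projections $(a,b,c)$ on $A,B,C$, regarded as a labelling with two labels.

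**Lemma 2.4.** *For a labelling with disagreement $\partial$ in a state $\rho$, there is a projective labelling with the following property. Each new outcome agrees with each old or new outcome of another party, except with probability $O(\partial)$.*

*Proof.* By Cauchy–Schwarz, $\sum_k\rho(a_k^2)\ge1-2\partial$. De la Salle's theorem [17, Theorem 1.2] then gives a projective measurement $(p_k)$ on $A$ with $\sum_k\rho((a_k-p_k)^2)\le18\partial$. For a measurement $f$ on another party,
$$2\Pr[a\ne f]=\sum_k\rho((a_k-f_k)^2)+\Big(1-\sum_k\rho(a_k^2)\Big)+\Big(1-\sum_k\rho(f_k^2)\Big).$$
Comparing with the same identity for $p$ gives $\Pr[p\ne f]\le2\Pr[a\ne f]+18\partial$. Apply this to each party. ∎

The next lemma lets three observers agree on the first event in a list that occurs, although the projections of one observer need not commute. It is in the spirit of Gao's quantum union bound [8].

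**Lemma 2.5.** *Let $\psi$ purify a state on $ABC$. Let $(a_k,b_k,c_k)$, $1\le k\le N$, be events whose disagreements sum to at most $\eta$. Put $Q_k^B=(1-b_k)\cdots(1-b_1)$ and $Q_0^B=1$, and likewise for $A$ and $C$. The following hold, also with the parties permuted.*

*(i) For every vector $\phi$ and every $m\le N$,*
$$\|(Q_m^B-Q_m^{C*})\phi\|^2+\sum_{k\le m}\|b_k(Q_{k-1}^B-Q_{k-1}^{C*})\phi\|^2\le2\sum_{k\le m}\|(b_k-c_k)\phi\|^2 .$$

*(ii) If $M_k$ act on $A$ and $\sum_k M_k^*M_k\le1$, then for any indices $m_k$,*
$$\sum_k\|(Q_{m_k}^B-Q_{m_k}^{C*})M_k\psi\|^2\le2\eta.$$

*(iii) Let each party test its projections in order and output the first success, or $\infty$ if there is none. This labelling has disagreement $O(\eta)$.*

*Proof.* (i) Put $u_k=c_k(1-b_k)\phi$, $v_k=b_k(1-c_k)\phi$ and $w_k=(Q_k^B-Q_k^{C*})\phi$. Then $w_0=0$ and
$$w_k=(1-b_k)w_{k-1}+Q_{k-1}^{C*}(u_k-v_k).$$
Write $w=w'-w''$, where $w'$ is driven by the $u_k$ and $w''$ by the $v_k$. The left side of (i) is the square of a seminorm $\mathcal N(w)$.

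The input $Q_{k-1}^{C*}v_k$ lies in the range of $b_k$. Therefore
$$\|w_k''\|^2\le\|w_{k-1}''\|^2-\|b_kw_{k-1}''\|^2+\|v_k\|^2,$$
and summing gives $\mathcal N(w'')^2\le\sum\|v_k\|^2$.

For $w'$, put $L_j=Q_{j-1}^{C*}c_j$. These operators commute with those of $B$, and
$$w_k'=\sum_{j\le k}L_j(1-b_k)\cdots(1-b_{j+1})u_j .$$
Since $\sum L_jL_j^*\le1$, we have $\|\sum L_jz_j\|^2\le\sum\|z_j\|^2$ for all vectors $z_j$. Apply this to each term of $\mathcal N(w')^2$. For fixed $j$, the resulting terms telescope to $\|u_j\|^2$. So $\mathcal N(w')^2\le\sum\|u_j\|^2$. Finally, $\|u_k\|^2+\|v_k\|^2=\|(b_k-c_k)\phi\|^2$.

(ii) Apply (i) to each $M_k\psi$ and sum.

(iii) Put $\phi_k=a_kQ_{k-1}^A\psi$. The probability that $A$ outputs a smaller label than $B$ is $\sum_k\|Q_k^B\phi_k\|^2$. By (ii), this is
$$\lesssim\eta+\sum_k\|Q_k^{C*}\phi_k\|^2\le\eta+\sum_k\|(1-c_k)\phi_k\|^2.$$
By (i) for the pair $A,B$, we may replace $\phi_k$ by $a_kQ_{k-1}^{B*}\psi$, with total squared error $2\eta$. The sum is then at most $\sum_k\|(1-c_k)a_k\psi\|^2\le\eta$. The other ordered pairs of parties are treated in the same way. ∎

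### 2.4. Recovery Channels and Hermitian Coordinates

For a state $\rho$ on $ABC$, put
$$\delta(\rho)=I(A:B|C)+I(A:C|B)+I(B:C|A).$$
Part (i) below is the Fawzi–Renner theorem [7]. We repeat the interpolation argument of [12], see also [22], because part (ii) needs both boundary lines of the strip.

**Proposition 2.6.** *Let $\rho$ be positive definite with $\delta(\rho)\le\delta$, and put $\xi=1_A\otimes\rho_{BC}^{1/2}$.*

*(i) For distinct parties $Z,W$, there is a channel $R_{ZW}$ from $Z$ to $ZW$ with $\beta^2(R_{ZW}(\operatorname{tr}_W\rho),\rho)\le\delta$.*

*(ii) There are Hermitian operators $X$ on $AB$ and $Y$ on $AC$ with $\operatorname{tr}_AX^2\le4$, $\operatorname{tr}_AY^2\le4$ and*
$$\|X\xi-\rho^{1/2}\|^2+\|Y\xi-\rho^{1/2}\|^2\lesssim\delta .$$

*Proof.* (i) The function
$$g(z)=\operatorname{tr}(\rho^{1-z}\rho_{AB}^z\rho_B^{-z}\rho_{BC}^z)$$
is bounded and analytic on $0\le\operatorname{Re}z\le\frac12$. It has $g(0)=1$ and $g'(0)=-I(A:C|B)$. Put $u=1-\operatorname{Re}g$. For real $s$ and $z=\frac12+is$,
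$$2u(z)=\|\rho_{AB}^z\rho_B^{-z}\rho_{BC}^z-\rho^z\|^2,\qquad 2u(is)=\|\rho_B^{is}\rho_{AB}^{-is}\rho^z-\rho_{BC}^{is}\rho^{1/2}\|^2,\tag{1}$$
because the four operators being compared have norm one. For $0<t<\frac12$, the Poisson formula reads
$$u(t)=\sin2\pi t\int\Big(\frac{u(is)}{\cosh2\pi s-\cos2\pi t}+\frac{u(\frac12+is)}{\cosh2\pi s+\cos2\pi t}\Big)ds .$$
Divide by $t$ and let $t\to0$. Fatou's lemma gives
$$\pi\int\frac{u(is)+u(\frac12+is)}{\cosh^2\pi s}\,ds\le\delta.\tag{2}$$
So $2u(z)\le\delta$ for some $z=\frac12+is$. Put $L=\rho_{AB}^z\rho_B^{-z}$. Then $\operatorname{tr}_AL^*L=1$, and the channel $\omega\mapsto L(1_A\otimes\omega)L^*$ serves as $R_{BA}$ by (B1). The other channels are obtained by symmetry.

(ii) Define
$$V_s=\rho_B^{is}\rho_{AB}^{1/2}\rho_B^{-1/2-is},\qquad U_s=\rho_{BC}^{is}\rho^{1/2}\rho_{BC}^{-is},$$
and define $W_s$ like $V_s$, with $C$ in place of $B$. For $z=\frac12+is$,
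$$V_s\xi=\rho_B^{is}\rho_{AB}^{-is}\,(\rho_{AB}^z\rho_B^{-z}\rho_{BC}^z)\,\rho_{BC}^{-is}.$$
Hence (1), (2) and their analogues for $C$ give
$$\int\frac{\|V_s\xi-U_s\|^2+\|W_s\xi-U_s\|^2}{\cosh^2\pi s}\,ds\lesssim\delta.\tag{3}$$

Take an eigenbasis of $\rho_B$, with eigenvalues $\lambda_i$. Let $h_{ij}$ be the blocks of $\rho_{AB}^{1/2}$ in this basis, and put $\omega_{ij}=\log(\lambda_i/\lambda_j)$. For a function $m$, let $V[m]$ have blocks $m(\omega_{ij})\lambda_j^{-1/2}h_{ij}$, so that $V_s=V[e^{is\omega}]$. Let $\mu_B$ be the measure with mass $\|h_{ij}\|^2$ at $\omega_{ij}$. It is symmetric about zero, and
$$\|V[m]\xi\|^2=\int|m|^2d\mu_B,\qquad\|V[m]^*\xi\|^2=\int|m|^2e^\omega d\mu_B .$$
Define $W[m]$ and $\mu_C$ likewise, and put $\mu=\mu_B+\mu_C$. We show that $\mu$ is concentrated near zero.

Expand $V=V[m]$ and $W=W[m]$ in a Hermitian orthonormal basis of the operators on $A$. Their coefficients act on different parties, so $\langle V\xi,W\xi\rangle$ and $\langle V^*\xi,W^*\xi\rangle$ are complex conjugates. Consequently
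$$\int|m|^2(1-e^\omega)\,d\mu=\|(V-W)\xi\|^2-\|(V^*-W^*)\xi\|^2\le\|(V-W)\xi\|^2.\tag{4}$$
Apply this to
$$m_t(\omega)=e^{-(\omega+t)^2/4}=\pi^{-1/2}\int e^{-s^2}e^{ist}e^{is\omega}\,ds,$$
and integrate over $t\ge1$. By Plancherel's theorem and (3), the right side of (4) integrates to $O(\delta)$. For $\omega>0$ and $t\ge1$, the values of the left integrand at $\pm\omega$ sum to
$$(1-e^{-\omega})(1-e^{(1-2t)\omega})\,e^{-(t-\omega)^2/2}\ge(1-e^{-\omega})^2e^{-(t-\omega)^2/2}.$$
It follows that
$$\int\min(1,\omega^2)\,d\mu\lesssim\delta.\tag{5}$$

Now take $m(\omega)=e^{-\omega/4-\omega^2/4}=e^{1/16}m_{1/2}(\omega)$, and put $X=V[m]$ and $Y=W[m]$. The blocks of $X$ are $e^{-\omega_{ij}^2/4}(\lambda_i\lambda_j)^{-1/4}h_{ij}$, so $X$ is Hermitian. It is $e^{1/16}$ times an average of the $V_s$, and $\operatorname{tr}_AV_s^*V_s=1$. Thus $\operatorname{tr}_AX^2\le4$.

By (5), $\|(X-V_s)\xi\|^2\lesssim\delta$ for $0\le s\le2$. With (3), this gives $\int_0^2\|X\xi-U_s\|^2ds\lesssim\delta$. Moreover, $\|U_s-U_0\|=\|U_{s+r}-U_r\|$ for every $r$. Averaging over $r\in[0,1]$ gives $\|U_s-U_0\|^2\lesssim\delta$ for $s\in[0,1]$. Hence $\|X\xi-U_0\|^2\lesssim\delta$, and $U_0=\rho^{1/2}$. The proof for $Y$ is the same. ∎

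## 3. Relation to Mixture Models

### 3.1. The Rounding Problem

**Latent Class Model:** A *latent class state* on $ABC$ is a state
$$\omega=\sum_kp_k\,\omega_A^k\otimes\omega_B^k\otimes\omega_C^k,$$
where $p$ is a probability vector and, for each party $Z$, the states $\omega_Z^k$ have mutually orthogonal supports. Each party can read the label $k$, and the parties are independent given $k$. In particular, $\delta(\omega)=0$.

**Rounding Task:** Given only that $\delta(\rho)$ is small, find a latent class state near $\rho$.

### 3.2. Formulation as a Clustering Problem

Expand the operators of Proposition 2.6 as $X=\sum g_i\otimes x_i$ and $Y=\sum g_i\otimes y_i$, where $(g_i)$ is a Hermitian orthonormal basis of the operators on $A$. The tuples $x$ and $y$ are two nearly equal readings of coordinates for the latent variable. We will cluster their values.

The argument passes repeatedly to parts of the state, so we set it up more generally. In Sections 3.2–3.4, fix any six channels $R_{ZW}$, and any Hermitian tuples $x$ on $B$ and $y$ on $C$ with
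$$|x|^2:=\sum_i x_i^2\le4,\qquad|y|^2\le4.$$
No constant will depend on these choices. We regard a tuple as a column operator, so that $\|x\phi\|^2=\langle\phi,|x|^2\phi\rangle$.

**Definition 3.1.** For a positive operator $\sigma$ on $ABC$, its *defect* and *variance* are
$$D(\sigma)=\sum_{Z\ne W}\beta^2(R_{ZW}(\operatorname{tr}_W\sigma),\sigma)+\sigma(|x-y|^2),\qquad\operatorname{Var}(\sigma)=\min_e\sigma(|x-e|^2).$$
Here $e$ ranges over real vectors. The *cost* of a labelling is $v=\sum_k\min_e\sigma(c_k|x-e|^2)$. Let $G(\sigma)$ be the infimum of $\partial+v$ over all labellings.

All these quantities are homogeneous of degree one in $\sigma$. The minimizing centres $e$ are means of $x$, so $|e|\le2$ and $|x-e|^2\le16$. The labelling with one label shows that
$$G(\sigma)\le\operatorname{Var}(\sigma)\le4\operatorname{tr}\sigma.$$
For a projective labelling, put $\Pi_k=a_kb_kc_k$, and call $\sigma_k=\Pi_k\sigma\Pi_k$ its *blocks*.

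**Lemma 3.2.** *For a projective labelling with disagreement $\partial$ and cost $v$,*
$$\sum_kD(\sigma_k)\lesssim D(\sigma)+\partial,\qquad\sum_k\operatorname{Var}(\sigma_k)\lesssim v+\partial,\qquad G(\sigma)\lesssim\partial+\sum_kG(\sigma_k).$$

*Proof.* Let $\psi$ purify $\sigma$. For $z=a,b,c$,
$$\sum_k\|(z_k-\Pi_k)\psi\|^2=\partial.\tag{6}$$
In the term of the defect containing $R_{ZW}$, use (6) to replace $\Pi_k$ by the projection $z_k$ of the third party. It commutes with the channel, so by (B1) and (B2) the sum over $k$ is bounded by the corresponding term for $\sigma$. In the last term of the defect, replace $\Pi_k$ by $a_k$, which commutes with $x-y$. For the variances, replace $\Pi_k$ by $c_k$.

For the third bound, choose a labelling for each $\sigma_k$. Each party first measures $k$, then performs its measurement for $\sigma_k$, and outputs both results. The disagreement is $\partial$ plus the sum of the disagreements in the blocks. By (6) with $z=c$, the cost is at most twice the sum of the costs in the blocks, plus $O(\partial)$. ∎

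### 3.3. Correcting and Splitting Labels

**Lemma 3.3.** *Measurements $b$ on $B$ and $c$ on $C$ can be completed to a labelling with $\partial\lesssim\Pr[b\ne c]+D(\sigma)$. For two labels, the measurement on $A$ can be taken to be $(a,1-a)$, where $a$ projects onto a subspace of the support of $\sigma_A$.*

*Proof.* Party $A$ applies $R_{AB}$ and measures $b$ on the system it has produced. By (B3), $\Pr[a\ne c]\le2\Pr[b\ne c]+2D(\sigma)$. For two labels, compress $a$ to the support of $\sigma_A$. The disagreement is affine in $a$, so its minimum over $0\le a\le1$ on that support is attained at a projection. ∎

The next lemma reduces disagreement by any prescribed factor. It uses decisions with an option to abstain, as in [5].

**Lemma 3.4.** *For every $\varepsilon\in(0,1)$ there is $L_\varepsilon$ with the following property. A labelling with disagreement $\partial$ can be replaced by a projective labelling, with one extra label $\bot$, whose disagreement is*
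$$\partial'\le\varepsilon\partial+L_\varepsilon D(\sigma).$$
*Each new outcome agrees with each old outcome of another party, except with probability $O(\partial+L_\varepsilon D(\sigma))$.*

*Proof.* Normalize $\sigma$ and write $D=D(\sigma)$. Consider guessing the old outcome of $A$. A correct guess costs $0$, a wrong guess costs $1$, and the answer $\bot$ costs $t\in[0,1]$. Let $r_B(t)$, $r_C(t)$ and $r(t)$ be the least expected losses of measurements on $B$, on $C$ and on $BC$.

All three are at most $\partial$, and $r$ is nonnegative, concave and nondecreasing. Party $B$ can imitate a measurement on $BC$ by first applying $R_{BC}$, and similarly for $C$. So (B3) gives
$$r_B(t),\,r_C(t)\le r(t)+2\sqrt{\partial D}+D.\tag{7}$$

Fix an integer $N$ and put $h=1/(8N)$. Sum the second differences $2r(t)-r(t-h)-r(t+h)$ over $t=\frac18+jh$, $1\le j\le N$. The sum telescopes to at most $r(\frac18+h)-r(\frac18)\le8h\partial$. Choose such a $t$ whose second difference is at most $8h\partial/N$, and let $\hat b,\hat c$ attain $r_B(t),r_C(t)$.

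From their outcomes, form two guesses on $BC$:

- The first gives the common answer if $\hat b=\hat c$, and abstains otherwise. It pays $t-h$ for abstaining.
- The second does the same, except that when exactly one of $\hat b,\hat c$ abstains, it gives the other answer. It pays $t+h$ for abstaining.

Compare their total loss with that of $\hat b$ and $\hat c$. If $\hat b=\hat c$, it is the same. If exactly one abstains, it is smaller by $h$. Otherwise it is $2t\le\frac12$ instead of at least $1$. Therefore
$$h\Pr[\hat b\ne\hat c]\le r_B(t)+r_C(t)-r(t-h)-r(t+h).$$
With (7), this gives
$$\Pr[\hat b\ne\hat c]\le8\partial/N+8N(4\sqrt{\partial D}+2D)\lesssim\partial/N+N^3D.$$
Since $t\ge\frac18$, each of $\hat b,\hat c$ differs from the old outcome of $A$ with probability at most $8\partial$. Apply Lemmas 3.3 and 2.4, and take $N$ to be a large multiple of $1/\varepsilon$. The comparisons of old and new outcomes follow from the triangle inequality for outcomes on three distinct parties. ∎

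**Lemma 3.5.** *Let $(a',b',c')$ be an event, and let $\sigma$ be a state supported on the range of $a'b'c'$. Suppose that $\operatorname{Var}(\sigma)\ge\varepsilon$ and $D(\sigma)\le\tau$, where $0<2\tau\le\varepsilon\le1$. Then there is an event with $a\le a'$, $b\le b'$, $c\le c'$ and*
$$\min(\sigma(b),1-\sigma(b))\gtrsim\varepsilon^2,\qquad\partial\lesssim\sqrt\tau/\varepsilon^2 .$$

*Proof.* Put $\hat x_i=b'x_ib'$ and $\hat y_i=c'y_ic'$, and let $\psi$ purify $\sigma$. The three terms in
$$(x_i-y_i)\psi=(\hat x_i-\hat y_i)\psi+(1-b')x_i\psi-(1-c')y_i\psi$$
are orthogonal. So $\sigma(|\hat x-\hat y|^2)\le\tau$, and the variance of $\hat x$ is at least $\varepsilon-\tau\ge\varepsilon/2$.

Choose independent standard Gaussians $\gamma_i$. Measure $\sum\gamma_i\hat x_i$ on $B$ and $\sum\gamma_i\hat y_i$ on $C$, obtaining $s$ and $t$. Let $s'$ be an independent copy of $s$ given $\gamma$. Then
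$$\mathbb E(s-s')^2\ge\varepsilon,\qquad\mathbb E(s-t)^2\le\tau,\qquad\mathbb Es^4\le48.$$
For the last bound, each of the three Gaussian pairings contributes at most $16$, by $|\hat x|^2\le4$ and Cauchy–Schwarz.

Put $\lambda=\sqrt{\varepsilon/128}$, and choose a uniform angle $\theta$. Let $b\le b'$ and $c\le c'$ be the spectral projections for $\cos(\lambda s+\theta)>0$ and $\cos(\lambda t+\theta)>0$. This test separates two numbers at distance $r$ with probability between $(1-\cos\lambda r)/\pi$ and $\lambda r/\pi$. Hence
$$2\,\mathbb E\,\sigma(b)(1-\sigma(b))\ge\frac{\lambda^2\varepsilon/2-32\lambda^4}\pi\gtrsim\varepsilon^2,\qquad\mathbb E\Pr[b\ne c]\le\sqrt\tau.$$
So, for a small absolute $\kappa>0$, some choice of $\gamma,\theta$ satisfies
$$\sigma(b)(1-\sigma(b))-\kappa\varepsilon^2\tau^{-1/2}\Pr[b\ne c]\ge\kappa\varepsilon^2 .$$
Complete this pair by Lemma 3.3. ∎

### 3.4. Constructing the Latent Variable

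Splitting repeatedly would incur an error at every scale, and the number of scales grows with the dimension. Choosing smallest events first avoids this.

**Proposition 3.6.** *For every $\varepsilon>0$ there is $L'_\varepsilon$ such that $G(\sigma)\le\varepsilon\operatorname{tr}\sigma+L'_\varepsilon D(\sigma)$ for all positive $\sigma$.*

*Proof.* By homogeneity and $G\le4\operatorname{tr}\sigma$, it suffices to show the following for small $\varepsilon$: if $\sigma$ is a state and $D(\sigma)$ is small enough in terms of $\varepsilon$, then $G(\sigma)\lesssim\varepsilon$. Let $\psi$ purify $\sigma$, and put
$$\eta=\varepsilon^8,\qquad\alpha=\varepsilon\eta/4,\qquad\tau=\varepsilon^{30}.$$

*Step 1: selection.* Suppose that $k-1$ events have been chosen, and use the notation of Lemma 2.5. Call an event $(a,b,c)$ of mass $m=\sigma(b)>0$ *admissible* if
$$\partial\le\alpha m\qquad\text{and}\qquad\|Q_{k-1}^{C*}b\psi\|^2\ge\varepsilon m.$$
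Choose an admissible event $(a_k,b_k,c_k)$ of least mass $m_k$. Stop if there is none.

For an admissible event, $b$ has probability at least $\frac12$ given $c$. The state of $B$ given $c$ is supported in the support of $\sigma_B$. So $m$ is at least half the least positive eigenvalue of $\sigma_B$. In particular, the minimum exists by compactness.

At every stage, Lemma 2.5(i) gives
$$\varepsilon\sum m_k\le\sum\|b_kQ_{k-1}^{C*}\psi\|^2\le2+4\alpha\sum m_k .$$
Hence $\sum m_k\le4/\varepsilon$. The process therefore stops after some number $N$ of steps, and the disagreements of the chosen events sum to at most $\eta$.

Consider the labelling of Lemma 2.5(iii), which has disagreement $O(\eta)$. At the end, the event $(1,1,1)$ is not admissible, so $\|Q_N^{C*}\psi\|^2<\varepsilon$. By Lemma 2.5(i), the label $\infty$ has probability $O(\varepsilon)$.

*Step 2: correction.* If $D(\sigma)$ is small enough, Lemma 3.4 gives a projective labelling $(a_k',b_k',c_k')$ with
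$$\partial'+D(\sigma)\le\varepsilon\tau.$$
Its outcomes agree with the old outcomes of other parties except with probability $O(\eta)$. Let $\sigma_k$ be its blocks, and put
$$q_k=\sigma(b_k'),\qquad d_k=D(\sigma_k)+\Pr[\text{some but not all parties output }k].$$
For $k\le N$, also put $\ell_k=q_k-\|Q_{k-1}^{C*}b_k'\psi\|^2\ge0$. Call $k\le N$ *good* if
$$0<q_k\le\tfrac32m_k,\qquad\ell_k\le\varepsilon^3q_k,\qquad d_k\le\tau q_k.$$

We claim that the labels which are not good have total $q$-mass $O(\varepsilon)$. This is clear for $\infty$ and $\bot$. We consider the three conditions in turn.

- Let $p_k=\|b_kQ_{k-1}^B\psi\|^2$. Then $\sum|p_k-q_k|\lesssim\eta$. By Lemma 2.5(i), $p_k\le\frac54m_k+r_k$ with $r_k\ge0$ and $\sum r_k\lesssim\eta$. So the labels with $q_k>\frac32m_k$ have mass $O(\eta)$.
- By Lemma 2.5(ii) and $\partial'\le\eta$, the families $(Q_{k-1}^{C*}b_k'\psi)_{k\le N}$ and $(Q_{k-1}^Ba_k'\psi)_{k\le N}$ are $O(\sqrt\eta)$ apart in $\ell^2$. The squared norm of the second is the probability that the new label of $A$ is some $k\le N$ and the old label of $B$ is at least $k$. This is at least $\sum_{k\le N}q_k-O(\eta)$. Hence $\sum\ell_k\lesssim\sqrt\eta=\varepsilon^4$.
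- By Lemma 3.2, $\sum d_k\lesssim\varepsilon\tau$.

The claim follows by Markov's inequality.

*Step 3: good blocks have small variance.* Suppose that $k$ is good and $\operatorname{Var}(\sigma_k)>\varepsilon q_k$. Since $q_k/2\le\operatorname{tr}\sigma_k\le q_k$, Lemma 3.5 applies to the normalized block, with $2\tau$ in place of $\tau$. If necessary, replace the resulting event by its complement within $(a_k',b_k',c_k')$. We obtain an event $(a,b,c)$ with
$$\varepsilon^2q_k\lesssim\sigma(b)\le q_k/2<m_k.$$
Its disagreement in $\sigma$ is at most $d_k+O(q_k\sqrt\tau/\varepsilon^2)=O(\varepsilon^{13}q_k)$. For small $\varepsilon$, this is at most $\alpha\sigma(b)$. Also, since $b\le b_k'$,
$$\sigma(b)-\|Q_{k-1}^{C*}b\psi\|^2=\sigma\big(b\,(1-Q_{k-1}^CQ_{k-1}^{C*})\big)\le\ell_k\le\sigma(b)/2 .$$
So this event was admissible at step $k$, contradicting the minimality of $m_k$.

Thus $\sum_k\operatorname{Var}(\sigma_k)\lesssim\varepsilon$, and Lemma 3.2 gives $G(\sigma)\lesssim\varepsilon$. ∎

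To reach a linear bound, we replace $\operatorname{tr}\sigma$ by a quantity that is small on blocks which are already nearly correct.

**Proposition 3.7.** *For every $\varepsilon>0$ there is $L''_\varepsilon$ such that, for all positive operators $\sigma$ and $\pi=\pi_A\otimes\pi_B\otimes\pi_C$,*
$$G(\sigma)\le\varepsilon\big(\operatorname{Var}(\sigma)+\beta^2(\sigma,\pi)\big)+L''_\varepsilon D(\sigma).$$

*Proof.* Write $V=\operatorname{Var}(\sigma)$, $D=D(\sigma)$ and $\beta=\beta(\sigma,\pi)$. Let $e$ be the mean of $x$, and put $h=|x-e|^2$ and $h'=|y-e|^2$. These commute, and
$$h-h'=\sum_i(x_i+y_i-2e_i)(x_i-y_i).$$
So $\sigma(h)=V$ and $\sigma((h-h')^2)\lesssim D$.

Let $0<2\zeta\le\theta\le1$. Choose a threshold uniformly in $[\theta,2\theta]$, and let $b,c$ be the spectral projections of $h,h'$ above it. The two measured values differ by more than $\zeta$ with probability $O(D/\zeta^2)$. Otherwise the threshold can separate them only if $h\ge\theta/2$, and it does so with probability at most $\zeta/\theta$. By Lemma 3.3, some threshold therefore gives an event with
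$$\partial\lesssim\zeta V/\theta^2+D/\zeta^2.$$
Let $\sigma_1$ be the block above the threshold and $\sigma_0$ the block below it.

We have $\operatorname{tr}\sigma_1\le V/\theta$. For any $\nu>0$, Proposition 3.6 gives
$$G(\sigma_1)\le\nu V/\theta+L'_\nu D(\sigma_1).$$

For $\sigma_0$, put $\pi_0=\Pi_0\pi\Pi_0$, which is again a product. Choose purifications $\psi_0,\phi_0$ of $\sigma_0,\pi_0$ at distance at most $\beta$. On the range of $\Pi_0$, the columns $x-e$ and $y-e$ have operator norm at most $\sqrt{2\theta}$. Let $e'$ be the mean of $x$ in $\pi_0$, or $e'=e$ if $\pi_0=0$. Then $x-e'$ and $x-y$ have operator norm at most $2\sqrt{2\theta}$ on this range. Since $\pi_0$ is a product, $\|(x-e')\phi_0\|\le\|(x-y)\phi_0\|$. Passing from $\psi_0$ to $\phi_0$ and back gives
$$\sqrt{\operatorname{Var}(\sigma_0)}\le\sqrt{D(\sigma_0)}+4\sqrt{2\theta}\,\beta .$$

Lemma 3.2 now yields
$$G(\sigma)\lesssim\theta\beta^2+\nu V/\theta+(1+L'_\nu)\big(\zeta V/\theta^2+D/\zeta^2\big).$$
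Choose $\theta$, then $\nu$, then $\zeta$ sufficiently small. ∎

### 3.5. Stability of the Latent Class Model

Now let $\rho$ be positive definite with $\delta(\rho)<\delta$. Take the channels and tuples from Proposition 2.6, so that $D(\rho)\lesssim\delta$.

**Lemma 3.8.** *For a projective labelling of $\rho$ with disagreement $\partial$ and cost $v$, there are positive product operators $\pi_k=\Pi_k\pi_k\Pi_k$ with*
$$\sum_k\beta^2(\rho_k,\pi_k)+\beta^2\Big(\rho,\sum_k\pi_k\Big)\lesssim\delta+\partial+v.$$

*Proof.* Write $\approx$ between two families if their squared Bures distances sum to $O(\delta+\partial+v)$. Let $e_k$ be the centres attaining the cost, and put $F_k=\sum_ie_{k,i}g_i$, an operator on $A$. Since $c_k$ commutes with $X$,
$$\sum_k\|c_k\rho^{1/2}-Xc_k\xi\|^2\lesssim\delta,\qquad\sum_k\|(X-F_k)c_k\xi\|^2=v.$$
By (6) and (B1),
$$\rho_k\approx c_k\rho c_k\approx F_k^2\otimes c_k\rho_{BC}c_k=\alpha_k\otimes\gamma_k,$$
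where $\alpha_k$ is a state on $A$ and $\gamma_k$ is positive on $BC$.

Trace out $C$ and apply $R_{AC}$. By Lemma 3.2, $\rho_k\approx R_{AC}(\alpha_k)\otimes\operatorname{tr}_C\gamma_k$. Tracing out $A$ shows that $\gamma_k$ is close to a product over $B$ and $C$, in the same sense. So $\rho_k\approx\pi_k$ for some threefold products $\pi_k$. Compressing $\pi_k$ by $\Pi_k$ preserves the product form and does not increase the distance.

Finally, $\operatorname{tr}_A\rho=\sum_k\operatorname{tr}_A(a_k\rho a_k)$. By (6), (B2) and Lemma 3.2,
$$\rho\approx R_{BA}(\operatorname{tr}_A\rho)\approx\sum_kR_{BA}(\operatorname{tr}_A\rho_k)\approx\sum_k\rho_k\approx\sum_k\pi_k.\qquad∎$$

**Theorem 1.** *There is an absolute constant $K$ such that every tripartite state $\rho$ has a latent class state $\omega$, on the same spaces, with*
$$\beta^2(\rho,\omega)\le K\big(I(A:B|C)+I(A:C|B)+I(B:C|A)\big).$$

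*Proof.* The latent class states form a compact set, and $\delta(\rho)$ is continuous. So we may assume that $\rho$ is positive definite, and use the setting above with any $\delta>\delta(\rho)$. We first show that $G:=G(\rho)\lesssim\delta$.

Take a labelling with $\partial+v\le G+\delta$, and correct it by Lemma 3.4 with parameter $\varepsilon$. We may assume $L_\varepsilon\ge1$. The new projective labelling satisfies
$$\partial'\lesssim\varepsilon G+L_\varepsilon\delta,\qquad v'\lesssim G+L_\varepsilon\delta.\tag{8}$$
To see the second bound, keep the old centres and give $\bot$ the centre $0$. In $\sum_k\rho(c_k|x-e_k|^2)$, replace the old measurement of $C$ by the old measurement of $A$, and then by the new measurement of $C$. Each replacement changes the sum by at most $16$ times the probability that the two outcomes differ.

Let $\rho_k$ be the new blocks. By Lemmas 3.2 and 3.8,
$$\sum_k\big(\operatorname{Var}(\rho_k)+\beta^2(\rho_k,\pi_k)\big)\lesssim G+L_\varepsilon\delta,\qquad\sum_kD(\rho_k)\lesssim\varepsilon G+L_\varepsilon\delta .$$
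Apply Proposition 3.7 with parameter $\nu$ to every block. Lemma 3.2 gives
$$G\lesssim\nu(G+L_\varepsilon\delta)+(1+L''_\nu)(\varepsilon G+L_\varepsilon\delta).$$
Choose $\nu$, and then $\varepsilon$, as small absolute constants. This gives $G\le G/2+O(\delta)$, so $G\lesssim\delta$.

By (8), $\partial'+v'\lesssim\delta$. Lemma 3.8 gives $\beta^2(\rho,\pi)\lesssim\delta$ for $\pi=\sum\pi_k$. Normalizing $\pi$ moves it by $|1-\sqrt{\operatorname{tr}\pi}|\le\beta(\rho,\pi)$, and yields a latent class state. If $\pi=0$, then $\delta\gtrsim1$ and any product state will do. Finally, let $\delta$ decrease to $\delta(\rho)$. ∎

## 4. Certifying Orthogonal Decomposability

### 4.1. The Singular Value Criterion

Let $\mathcal F$ consist of the singletons in $\{1,\dots,d\}$ and the pairs that meet $\{1,2\}$. It has $3d-3$ members. For a unit tensor $T$, put
$$\Delta(T)=\max_{S,S'\in\mathcal F}|H(S)-H(S')|,\qquad\Gamma(T)=\max_{S,S'\in\mathcal F}\|s(S)-s(S')\|.$$

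**Theorem 2.** *There is an absolute constant $K'$ such that every unit tensor $T$ of order $d\ge4$ satisfies*
$$\operatorname{dist}(T)^2\le K'\,d\,\Delta(T).$$

*Proof.* Write $\Delta=\Delta(T)$ and $\rho=TT^*$. Fix $j\ge3$. Let $A,B,C$ be the modes $1,2,j$, and let $E$ consist of all the other modes.

*Step 1: conditional informations.* Choose a mode $l$ in $E$. Weak monotonicity gives
$$H(ABC)\ge H(\{1,j\})+H(\{l\})-H(\{2,l\})\ge\min_{\mathcal F}H-\Delta.$$
So each conditional mutual information of $\rho_{ABC}$ is at most $3\Delta$. Complementary sets of modes have equal entropies. Hence
$$I(A:B|E)=I(A:B|C),\qquad I(A:E|B)=H(AB)+H(AC)-H(B)-H(C)\le2\Delta,$$
and likewise with $A,B,C$ permuted. Thus Theorem 1 applies, with error $O(\Delta)$, to any three of $A,B,C,E$.

*Step 2: the components are nearly pure.* Let $\omega=\sum p_k\,\omega_A^k\otimes\omega_B^k\otimes\omega_C^k$ approximate $\rho_{ABC}$. Purify it as
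$$\phi=\sum_k\sqrt{p_k}\;\phi^k_{AA'}\otimes\phi^k_{BB'}\otimes\phi^k_{CC'}\otimes e_k,$$
where the $e_k$ are orthonormal. By Uhlmann's theorem, a channel on $E$ takes $\rho$ to within squared Bures distance $O(\Delta)$ of $\phi\phi^*$.

By Theorem 1 for $A,B,E$, the marginal $\rho_{AE}$ is $O(\Delta)$-close to a separable state, that is, a mixture of products. Apply the channel, discard $B'C'$, and measure $k$. It follows that $\bigoplus_kp_k\,\phi^k_{AA'}\phi^{k*}_{AA'}$ is $O(\Delta)$-close to a state $\bigoplus_kq_k\sigma^k$, where each $\sigma^k$ is a separable state on $AA'$.

Let $\lambda_k$ be the largest eigenvalue of $\omega_A^k$. The squared overlap of $\phi^k_{AA'}$ with any unit product vector is at most $\lambda_k$. Therefore
$$\Delta\gtrsim2-2\sum_k\sqrt{p_kq_k\lambda_k}\ge1-\sum_kp_k\lambda_k.$$
So replacing each $\omega_A^k$ by the projection onto a top eigenvector costs $O(\Delta)$ in squared Bures distance. Do the same for $B$ and $C$. We obtain orthonormal bases of the modes $1,2,j$, and a state
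$$\omega^{(j)}=\sum_kp_k\,u_ku_k^*\otimes v_kv_k^*\otimes w_kw_k^*$$
built from these bases, with $\beta^2(\rho_{12j},\omega^{(j)})\lesssim\Delta$.

*Step 3: matching the labels.* For $i\in\{1,2,j\}$, let $M_i^j$ be the outcome of measuring mode $i$ in the basis belonging to $\omega^{(j)}$. By (B3), a probability concerning the modes $1,2,j$ is $O(\Delta)$ in $\rho$ if and only if it is $O(\Delta)$ in $\omega^{(j)}$. In particular, $M_1^j=M_2^j=M_j^j$ in $\rho$, except with probability $O(\Delta)$.

Let $j\ge4$. In $\omega^{(j)}$, the outcomes $M_1^3$ and $M_2^3$ are independent given $M_j^j$, and they differ with probability $O(\Delta)$. Let $f_j(k)$ be the most likely value of $M_2^3$ given $M_j^j=k$. By conditional independence,
$$\Pr[M_2^3\ne f_j(M_j^j)]\le\Pr[M_1^3\ne M_2^3]\lesssim\Delta.$$
Returning to $\rho$, we get $M_3^3=f_j(M_j^j)$ except with probability $O(\Delta)$. Exchanging $3$ and $j$ gives a function $f'_j$ with $M_j^j=f'_j(M_3^3)$, up to the same error.

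Write $T$ in the bases of $\omega^{(3)}$ on the modes $1,2,3$, and in the basis of $\omega^{(j)}$ on each mode $j\ge4$. Keep only the entries whose indices satisfy
$$k_1=k_2=k_3,\qquad k_3=f_j(k_j),\qquad k_j=f'_j(k_3)\qquad(j\ge4).$$
By the union bound, the discarded entries have squared norm $O(d\Delta)$. Among the retained index tuples, any one coordinate determines all the others. So the retained tensor is orthogonally decomposable. ∎

**Corollary 4.1.** *Let $T$ be a unit tensor of order $d\ge4$, and let $n=\max_j n_j$. Then*
$$\tfrac14\Gamma(T)^2\le\operatorname{dist}(T)^2\lesssim d\,\Gamma(T)\log(2n).$$

*Proof.* Lists of singular values are $1$-Lipschitz for the Frobenius norm [18], and they coincide for all flattenings of an orthogonally decomposable tensor [13]. This gives the lower bound.

Each flattening in $\mathcal F$ has at most $n^2$ nonzero singular values. On the unit ball of $\mathbb R^{n^2}$, the gradient of $-\sum s_i^2\log s_i^2$ has squared norm
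$$4\sum_i s_i^2(1+\log s_i^2)^2\lesssim\log^2(2n),$$
as one sees by treating the entries with $|s_i|<n^{-2}$ separately. Hence $\Delta\lesssim\Gamma\log(2n)$, and Theorem 2 applies. ∎

Both results extend to the orthogonal atomic decompositions of [13] with signature $(S_1,\dots,S_k)$, $k\ge4$. Regard each $S_i$ as one mode and replace $d$ by $k$.

### 4.2. Optimality

**Example 4.2 (the exponent and the factor $d$).** Let $u,v\in\mathbb R^2$ be unit vectors with $\langle u,v\rangle=\varepsilon$, where $d\varepsilon^2$ is small. Let $T$ be the normalization of $2u^{\otimes d}+v^{\otimes d}$.

For $|S|=m$, the two nonzero squared singular values sum to one, and their product is
$$\frac{4(1-\varepsilon^{2m})(1-\varepsilon^{2(d-m)})}{(5+4\varepsilon^d)^2}.$$
They are therefore $\frac45+O(\varepsilon^2)$ and $\frac15+O(\varepsilon^2)$. Thus $\Delta,\Gamma\lesssim\varepsilon^2$.

Now flatten along the first $d-2$ modes. The left singular vectors are $u^{\otimes(d-2)}$ and $v^{\otimes(d-2)}$, up to $O(\varepsilon^2)$, and the singular values are separated. A nearest orthogonally decomposable tensor has left singular vectors $\bigotimes u_j$ and $\bigotimes v_j$, with $u_j\perp v_j$. Perturbation of singular vectors gives
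$$\sum_{j\le d-2}\big(\angle(u_j,u)^2+\angle(v_j,v)^2\big)\lesssim\operatorname{dist}(T)^2+\varepsilon^4.$$
Each summand is $\gtrsim\varepsilon^2$, so $\operatorname{dist}(T)^2\gtrsim d\varepsilon^2$.

Thus Theorem 2 is optimal up to its constant. Since its proof is linear in the error of Theorem 1, the exponent in Theorem 1 is optimal too.

**Example 4.3 (the logarithm).** Let $d=4$, and put
$$\Psi=\frac13\sum_{a,b\in\mathbb Z_3}e_a\otimes e_b\otimes e_{a+b}\otimes e_{a+2b}.$$
All its one-mode and two-mode marginals are maximally mixed. For $j=1,\dots,M$, take $3^j$ copies of $w_j3^{-j/2}\Psi$, where
$$w_j=\sqrt{\tfrac2{M+1}}\,\sin\tfrac{\pi j}{M+1}.$$
Let $T$ be the direct sum of all these tensors. It has norm one, and $n\le3^{M+2}$.

Level $j$ contributes $3^{j+1}$ singular values $w_j3^{-(j+1)/2}$ to a one-mode flattening. It contributes $3^{j+2}$ singular values $w_j3^{-(j+2)/2}$ to a two-mode flattening. Matching groups of equal size gives
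$$\Gamma^2\le\sum_{j=0}^M(w_{j+1}-w_j)^2\lesssim M^{-2},$$
so $\Gamma\lesssim1/\log n$.

On the other hand, $\rho_{12}$ is a mixture of products of two states of operator norm $\frac13$. For orthonormal systems $(u_k)$ and $(v_k)$, the projection $P=\sum_k u_ku_k^*\otimes v_kv_k^*$ therefore has $\rho_{12}(P)\le\frac13$. Every orthogonally decomposable tensor lies in the range of such a $P$. Hence $\operatorname{dist}(T)^2\ge\frac23$, and the logarithm in Corollary 4.1 cannot be replaced by a function of smaller order.

**Remark 4.4.** The hypothesis $d\ge4$ is necessary. Every symmetric tensor of order three has $\Delta=\Gamma=0$, and most are not orthogonally decomposable.

Complex factors are also necessary, even for real $T$. For $v=(1,i)/\sqrt2$, the real tensor $v^{\otimes d}+\bar v^{\otimes d}$ has the same singular values in all flattenings, but its unique orthogonal decomposition is not real.

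### 4.3. An Algorithm

The criterion uses neither singular vectors nor a candidate decomposition.

**Algorithm 1.** *Input:* a unit tensor $T$ of order $d\ge4$. *Output:* an interval containing $\operatorname{dist}(T)$.

1. Compute the singular values of $T_S$ for the $3d-3$ sets $S\in\mathcal F$.
2. Compute $\Gamma$ and $\Delta$.
3. Return $[\,\Gamma/2,\ \sqrt{K'd\Delta}\,]$.

Correctness follows from Theorem 2 and Corollary 4.1. The proof of the corollary also shows that the upper endpoint is $O(\sqrt{d\operatorname{dist}(T)\log(2n)})$. So every tensor sufficiently close to an orthogonally decomposable one is certified as close.

## 5. Conclusion

From order four on, the singular values of linearly many flattenings certify that a tensor is nearly orthogonally decomposable, with an optimal bound that does not depend on the dimensions. The underlying reason is that three approximate Markov conditions force a classical latent variable, although a single one does not. The absolute constants from our proof are very large, and the selection in Proposition 3.6 is not an efficient procedure. Obtaining practical constants, and constructing the latent class state in polynomial time, are not addressed here.

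## References

[1] V. Alekseev, J. Liu, A. Thom. Spectral gap, internality of relative commutants, and non-hyperlinear groups. arXiv:2609.37761, 2026.

[2] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *J. Mach. Learn. Res.* 15, 2014.

[3] A. Auddy, M. Yuan. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

[4] A. Boralevi, J. Draisma, E. Horobeţ, E. Robeva. Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel J. Math.* 222, 2017.

[5] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory* 16, 1970.

[6] M. Christandl, N. Schuch, A. Winter. Entanglement of the antisymmetric state. *Comm. Math. Phys.* 311, 2012.

[7] O. Fawzi, R. Renner. Quantum conditional mutual information and approximate Markov chains. *Comm. Math. Phys.* 340, 2015.

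[8] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A* 92, 2015.

[9] M. Hayashi, J. Zhao. Double Markovity for quantum systems. arXiv:2601.09995, 2026.

[10] P. Hayden, R. Jozsa, D. Petz, A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Comm. Math. Phys.* 246, 2004.

[11] B. Ibinson, N. Linden, A. Winter. Robustness of quantum Markov chains. *Comm. Math. Phys.* 277, 2008.

[12] M. Junge, R. Renner, D. Sutter, M. Wilde, A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré* 19, 2018.

[13] F. J. Király. Efficient orthogonal tensor decomposition, with an application to latent variable model learning. arXiv preprint, 2013.

[14] G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471, 2016.

[15] E. H. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.* 14, 1973.

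[16] K. Makarychev, Y. Makarychev, A. Romashchenko, N. Vereshchagin. A new class of non-Shannon-type inequalities for entropies. *Commun. Inf. Syst.* 2, 2002.

[17] M. de la Salle. Orthogonalization of positive operator valued measures. arXiv:2103.14126, 2021.

[18] L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.

[19] C. Mu, D. Hsu, D. Goldfarb. Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors. *SIAM J. Matrix Anal. Appl.* 36, 2015.

[20] A. V. Thapliyal. On multipartite pure-state entanglement. arXiv:quant-ph/9811091, 1998.

[21] J. Watrous. *The Theory of Quantum Information.* Cambridge University Press, 2018.

[22] T.-H. Yang. Quantum data processing equality. arXiv:2609.33815, 2026.
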